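# Linear Regression without the Operator Norm: Sharp Linear Representations for Dependent, Heavy-Tailed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuchibhotla, Brown, Buja and Cai (2019) bound the distance between the ordinary least squares (OLS) estimator and its linear approximation through the operator norm deviation of the sample Gram matrix. What happens when heavy tails or slow mixing prevent that matrix from concentrating? How large is the linearization error really? Can another estimator do better?

We give a two-sided deterministic inequality that implies theirs and needs no control of the largest eigenvalue. From it we obtain the exact worst-case order of the linearization error of OLS under polynomial moments and polynomial mixing. The result covers every dimension $d$ up to a constant multiple of the effective sample size $N$, including a range in which the earlier bound is infinite. We then construct a corrected estimator whose linearization error in any fixed direction is of order $\sqrt d/N$, and show that no estimator does better. This gives inference for misspecified regression with dependent observations whenever $d=o(N)$.

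## 1. Introduction

Most of what is known about least squares under misspecification comes from comparing the estimator with an average. Consider observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$. The OLS estimator $\hat\beta$ solves $\hat\Sigma\hat\beta=\hat\Gamma$, where $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $\hat\Gamma=n^{-1}\sum_iX_iY_i$. Given a positive definite $\Sigma$ and a target $\beta$, put
$$
x_i=\Sigma^{-1/2}X_i,\qquad \varepsilon_i=Y_i-X_i^\top\beta,\qquad A=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad Z=\frac1n\sum_{i=1}^nx_i\varepsilon_i .
$$
The *linearization error* of an estimator $\check\beta$ is
$$
R(\check\beta)=\Sigma^{1/2}\{\check\beta-\beta-\Sigma^{-1}(\hat\Gamma-\hat\Sigma\beta)\}=\Sigma^{1/2}(\check\beta-\beta)-Z .
$$
The linear representation in Theorem 2.1 of Kuchibhotla et al. (2019) is
$$
\|R(\hat\beta)\|\le\frac{\mathcal D}{(1-\mathcal D)_+}\|Z\|,\qquad \mathcal D=\|A-I_d\|_{op}.\tag{1.1}
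$$
For independent sub-Gaussian data this has order $d/n$. Outside that setting it can be far from the truth. Suppose, for example, that covariates and errors have sixteen moments and the mixing coefficients decay like $t^{-4}$. Then the right side of (1.1) can be infinite with probability tending to one once $d\gg n^{0.7}$. We show that the left side is $O_p(d/n)$ for all $d\le cn$.

**Why can the operator norm be avoided?** One large covariate vector, or one long stretch of similar vectors, creates a large eigenvalue of $A$. This matters to OLS only to the extent that $Z$ points in the same direction, and even then inverting $A$ damps the effect. Our inequality keeps track of both facts.

**Earlier work.** Kuchibhotla, Rinaldo and Wasserman (2020) remove the denominator in (1.1) but retain the factor $\mathcal D$. Their remainder bound is therefore no smaller than the estimation error when $\mathcal D\ge1$. The stability of the smallest eigenvalue under heavy tails is known from Koltchinskii and Mendelson (2015) and Oliveira (2016), and Mourtada (2022) uses it for second-order risk bounds with i.i.d. data.

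Under dependence, Chen and Christensen (2015) work through operator norm concentration. Ziemann et al. (2023) bound the estimation error using the smallest eigenvalue, and their burn-in conditions require $d\lesssim n^{a/(a+1)}$ at mixing rate $t^{-a}$. These papers do not determine the order of the linearization error.

For inference on a contrast with i.i.d. data, Chang, Kuchibhotla and Rinaldo (2023) reach $d=o(n^{2/3})$, up to logarithms, by correcting the bias. Chang and Kuchibhotla (2026) reach $d\log^2(en)=o(n)$. We know of no comparable result for misspecified regression under dependence. Section 4 gives one, with no logarithmic loss.

**Organization of the paper.** Section 2 proves the deterministic inequality. Section 3 contains the main result, the exact rate for OLS. Section 4 treats the corrected estimator and inference, and Section 5 concludes. The probabilistic proofs are in the appendices.

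**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a random vector, $\|V\|_s=(\mathbb E\|V\|^s)^{1/s}$. Positive constants $c,C,\eta$ may change between lines. They depend only on the exponents and on the constants $K,\kappa$ in the conditions below, never on $n,d,\tau$ or $\sigma$.

## 2. Main Deterministic Inequality

Let $\lambda=\min\{1,\lambda_{\min}(A)\}$ and
$$
\mathcal K=\inf_{w\in\mathbb R^d,\ y\in\mathbb R^n}\left\{\|Z-w\|+\Big\|(A-I_d)w-\frac1n\sum_{i=1}^nx_iy_i\Big\|+\Big(\frac1n\sum_{i=1}^ny_i^2\Big)^{1/2}\right\}.
$$
This has the form of a $K$-functional from interpolation theory.

**Theorem 2.1 (Deterministic inequality).** *For any observations, any positive definite $\Sigma$ and any $\beta$, if $\lambda>0$ then*
$$
\mathcal K/2\ \le\ \|R(\hat\beta)\|\ \le\ \mathcal K/\lambda .
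$$

*Proof.* The normal equations give $R(\hat\beta)=(A^{-1}-I_d)Z$. With $g=n^{-1}\sum_ix_iy_i$,
$$
R(\hat\beta)=(A^{-1}-I_d)(Z-w)-A^{-1}\{(A-I_d)w-g\}-A^{-1}g .
$$
Both $A^{-1}-I_d$ and $A^{-1}$ have norm at most $1/\lambda$. By Cauchy–Schwarz, $\|A^{-1/2}g\|^2\le n^{-1}\sum_iy_i^2$. Since $\lambda^{-1/2}\le\lambda^{-1}$, the upper bound follows. For the lower bound, take $w=A^{-1}Z$ and $y=0$. ∎

The choice $w=Z$, $y=0$ gives $\mathcal K\le\mathcal D\|Z\|$. As $\lambda\ge1-\mathcal D$, Theorem 2.1 implies (1.1). Like (1.1), it holds for all subsets of covariates at once, and hence after any variable selection.

**Flexibility in the choice of $w$ and $y$.** The inequality is elementary, and the work lies in choosing its two free vectors. Through $w$ we can replace the score by a better behaved vector, at a cost that is not multiplied by $\|A\|_{op}$. Through $y$ we can remove the interaction of each observation with its neighbours in time, which is the dominant part of $(A-I_d)w$.

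## 3. Rates under Dependence

From now on $\Sigma=\mathbb E\hat\Sigma$ and $\beta=\Sigma^{-1}\mathbb E\hat\Gamma$. Write $W_i=(X_i,Y_i)$. The $\beta$-mixing coefficient $b(t)$ is the largest, over $j$, total variation distance between the joint law of $((W_i)_{i\le j},(W_i)_{i\ge j+t})$ and the product of its two marginals. We set $b(0)=1$.

**Condition (M).** There is an integer $\tau\ge1$ such that, for all $t\ge1$, all $i$ and all unit vectors $u$,
$$
b(t)\le(\tau/t)^a,\qquad \|u^\top x_i\|_q\le K,\qquad\|\varepsilon_i\|_r\le\sigma .
$$
The finite positive exponents $a,q,r$ satisfy
$$
\frac1a+\frac4q<1,\qquad \frac1a+\frac2q+\frac2r<1.\tag{3.1}
$$

The inequalities (3.1) are the classical conditions for summable autocovariances of the entries of $x_ix_i^\top$ and of $x_i\varepsilon_i$. Neither stationarity nor a linear model is assumed. The time scale $\tau$ may grow with $n$, so the dependence may strengthen with the sample size. Define
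$$
N=\frac n\tau,\qquad \delta=\frac dN,\qquad\theta=\frac1a+\frac2q,\qquad\gamma=\frac{1/2-1/r}{\theta},\qquad\chi=\frac a{a+1}\Big(1-\frac2q\Big).
$$
By (3.1), we have $\theta<1$, $\gamma>1/2$ and $1/2<\chi<1$. Set
$$
\rho=\begin{cases}\delta,&\gamma>1,\\[2pt] \delta+\delta^{\gamma}\min\{1,\ d/N^{\chi}\}^{3/2-\gamma},&\gamma<1.\end{cases}
$$

**Theorem 3.1 (Exact rate for OLS).** *Fix $a,q,r$ satisfying (3.1) with $\gamma\ne1$, and fix $K$. There is $c>0$ such that the following hold for $1\le d\le cN$.*

*(a) For each $\alpha\in(0,1)$ there is $C_\alpha$ such that, under (M) and for $N\ge C_\alpha$,*
$$
\mathbb P\big(\|R(\hat\beta)\|\le C_\alpha\sigma\rho\big)\ge1-\alpha .
$$

*(b) Suppose $K$ exceeds a constant $K_0(q)$ and $\tau$ divides $n$. Then some law satisfying (M) has*
$$
\mathbb P\big(\|R(\hat\beta)\|\ge c\sigma\rho\big)\ge c.
$$

*(c) If in addition $d/N^\chi\to\infty$, some sequence of laws satisfying (M) has $\mathbb P(\mathcal D\ge1)\to1$.*

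Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix D.

**The Gaussian rate.** The remainder has the Gaussian order $d/N$ throughout $d\le cN$ when $\gamma>1$, that is, when
$$
\frac2a+\frac4q+\frac2r<1 .
$$
It does not when this sum exceeds one. For independent observations $a$ is arbitrary, so any $q=r>6$ suffices. If $\gamma=1$, a slight decrease of $a$ gives the upper bound $\delta^{1-\epsilon}$ for every $\epsilon>0$.

**Linear representation whenever $d=o(N)$.** Under (M), $\mathbb E\|Z\|^2\le C\sigma^2\delta$. Since $\gamma>1/2$, we have $\rho=o(\sqrt\delta)$ as $\delta\to0$. Thus the conditions used in fixed dimension already make the remainder negligible on the scale $\sigma\sqrt{d/N}$ of the score. By (c), no estimate of $\mathcal D$ inserted in (1.1) can give this conclusion beyond $d\asymp N^\chi$.

**Where the exponents come from.** Condition (M) allows a fraction $p$ of the sample to lie in episodes of length $\tau p^{-1/a}$. During an episode the covariate can stay fixed with norm $\sqrt d\,p^{-1/q}$, and the error can stay fixed with size $p^{-1/r}$. Such an episode has leverage $\delta p^{-\theta}$, and episodes occur only if $p\gtrsim N^{-a/(a+1)}$. When $\gamma<1$, the worst case has leverage as close to one as this constraint permits.

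## 4. Statistical Inference under Dependence

A contrast of OLS can have bias of order $d/n$ even for i.i.d. data (Chang, Kuchibhotla and Rinaldo, 2023). Inference beyond $d\asymp\sqrt N$ therefore needs a correction. We use the following weaker condition.

**Condition (V).** There are $a_0>1$, $\kappa\ge1$ and an integer $\tau\ge1$ such that, for all $t\ge1$, all $i\ne j$ and all unit $u,v$,
$$
b(t)\le(\tau/t)^{a_0},\qquad\mathbb E(u^\top x_i)^4\le\kappa,\qquad\big|\mathrm{Cov}\big((u^\top x_i)^2,(v^\top x_j)^2\big)\big|\le\kappa\big(\tau/|i-j|\big)^{a_0}.
$$

Condition (M) implies (V) with $a_0=a(1-4/q)$; see Appendix A. Independent observations need only four moments.

**The estimator.** For ease of notation let $6$ divide $n$. Cut the sample into six consecutive folds of equal size, indexed modulo 6. Let $\hat\Sigma_f,\hat\Gamma_f,\hat\beta_f,A_f,Z_f$ be the quantities of Section 1 computed on fold $f$. For each $f$, do the following.

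1. Let $Q_{f+2}(v)$ be $6/n$ times the sum of $(v^\top X_i)^2$ over fold $f+2$, omitting the $\lfloor n/(2400\kappa)\rfloor$ largest terms. Among symmetric $S$ with $0.9\,v^\top Sv\le Q_{f+2}(v)\le1.1\,v^\top Sv$ for all $v$, choose the one of least Frobenius norm and put $P=S^{-1}$. If this fails, put $P=I_d$.

2. Let $L=\lceil\log_2N\rceil$. In fold $f+4$ take $2L$ blocks of length $\lfloor n/(24L)\rfloor$, separated by gaps of the same length. Let $\hat\Sigma^{(g)}$ be the average of $X_iX_i^\top$ over block $g$. Put $U_0=I_d$, and let $U_k$ be the average of
$$
(I_d-P\hat\Sigma^{(g_1)})\cdots(I_d-P\hat\Sigma^{(g_k)})
$$
over all ordered tuples of distinct blocks.

3. Put $\tilde\Omega_f=\sum_{k=0}^LU_kP$ and
$$
\tilde\beta_f=\hat\beta_{f+2}+\tilde\Omega_f(\hat\Gamma_f-\hat\Sigma_f\hat\beta_{f+2}).
$$

The estimator is $\tilde\beta=\frac16\sum_f\tilde\beta_f$.

Step 1 follows the trimmed covariance estimator of Oliveira and Rico (2024). Replacing the terms of an expansion by U-statistics goes back to Robins et al. (2008), and Chang and Kuchibhotla (2026) use an expansion of logarithmic order. Here the arguments of the U-statistics are a few long blocks, which are nearly independent even under slow mixing.

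**Theorem 4.1.** *Assume (V), $\mathbb EX_iX_i^\top=\Sigma$ for all $i$, and $d\le cN$. For every fixed matrix $G$ with $d$ columns and every $t>0$,*
$$
\mathbb P\Big(\|GR(\tilde\beta)\|>t\,\frac{\|G\|_F}{\sqrt N}\max_f\|Z_f\|\Big)\le\frac C{t^2}+CN^{-\eta}.
$$
*The same bound holds with $R(\tilde\beta)$ replaced by $\Sigma^{1/2}(\tilde\beta_f-\beta)-Z_f$.*

The proof is in Appendix C, and it uses no moment of the response. For a single direction, the factor $\mathcal D$ in (1.1) has been replaced by $N^{-1/2}$, which is free of the dimension.

Under (M) with $\mathbb E X_i\varepsilon_i=0$ for all $i$, we have $\max_f\|Z_f\|=O_p(\sigma\sqrt\delta)$. The remainder is then $O_p(\sigma\sqrt d/N)$ in each direction and $O_p(\sigma d/N)$ in norm, whatever the value of $\gamma$. Neither rate can be improved.

**Proposition 4.1.** *Draw $N\ge d$ independent pairs with $X\sim\mathcal N(0,I_d)$ and $Y\mid X\sim\mathcal N(X^\top\beta,1)$, and repeat each pair $\tau$ times in a row. For every estimator $\check\beta$ and every $G$,*
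$$
\sup_\beta\ \mathbb P\big(\|GR(\check\beta)\|\ge c\|G\|_F\sqrt d/N\big)\ge c .
$$

The proof is in Appendix D. In particular, $d=o(N)$ is necessary for a contrast to have remainder $o_p(N^{-1/2})$ uniformly in $\beta$.

Confidence intervals need no long-run variance estimator, because the method of Ibragimov and Müller (2010) applies to the six folds.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $d=o(N)$ and $\max_f\|Z_f\|=O_p(\sqrt{d/N})$. For a contrast $\phi\ne0$ put $u=\Sigma^{-1/2}\phi/\|\Sigma^{-1/2}\phi\|$. Suppose $\sqrt N(u^\top Z_f)_{f=1}^6/s_n$ converges in law to $\mathcal N(0,I_6)$, where $\liminf s_n>0$. Let $\hat s$ be the sample standard deviation of the six numbers $\phi^\top\tilde\beta_f$. Then $\sqrt6\,\phi^\top(\tilde\beta-\beta)/\hat s$ converges in law to Student's $t_5$.*

*Proof.* By Theorem 4.1, $u^\top\Sigma^{1/2}(\tilde\beta_f-\beta)=u^\top Z_f+o_p(N^{-1/2})$ for each $f$. Apply the continuous mapping theorem. ∎

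The normality hypothesis is an ordinary central limit theorem for the scalar sequence $u^\top x_i\varepsilon_i$.

## 5. Summary and Final Word

The largest eigenvalue of the Gram matrix does not decide whether least squares behaves like an average. Under polynomial moments and mixing, the linearization error of OLS has exact worst-case order $\sigma\rho$. A corrected estimator attains the smallest order available to any estimator.

Some questions remain. We have not found the exact order on the boundary $\gamma=1$. The probability bounds concern one model at a time, so they do not give uniformity over exponentially many submodels. The corrected estimator uses $\kappa$ and $\tau$. Its second step takes $O(N^2\log N)$ matrix products, by recursion over subsets of blocks, but we do not claim an efficient algorithm for its first step. The proof works with any $P$ computed from fold $f+2$ for which $\|I_d-\Sigma^{1/2}P\Sigma^{1/2}\|_{op}\le1/4$.

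## Appendix A. Preliminary Lemmas

An *auxiliary variable* is a uniform random variable independent of the data and of all other auxiliary variables. We use the coupling lemma of Berbee (1979) in the following form.

> Let $U$ be a function of one group of observations, and let $V$ be a function of a second group and of auxiliary variables. Suppose one group precedes the other by at least $t$ time steps. Then there is a function $U^*$ of $(U,V)$ and one new auxiliary variable that has the law of $U$, is independent of $V$, and satisfies $\mathbb P(U^*\ne U)\le b(t)$.

Applied successively, it replaces intervals at mutual distance at least $t$ by independent copies, each differing from the original with probability at most $b(t)$.

If $\mathbb EU=0$, then $\mathbb E\langle U,V\rangle=\mathbb E\langle U-U^*,V\rangle$. Hölder's inequality gives, for $s>2$,
$$
|\mathbb E\langle U,V\rangle|\le2\,b(t)^{1-2/s}\|U\|_s\|V\|_s.\tag{A.1}
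$$
Taking $s=q/2$ shows that (M) implies (V).

Under (M), Minkowski's inequality gives $\|x_i\|_q\le K\sqrt d$. Take $U=x_i$ and use $|x_i^\top V|\le|x_i^{*\top}V|+\|x_i\|\|V\|\mathbf 1\{x_i\ne x_i^*\}$. Whenever $e_s:=1/2-1/q-1/s\ge0$, this yields
$$
\|x_i^\top V\|_2\le K\|V\|_2+K\sqrt d\;b(t)^{e_s}\|V\|_s.\tag{A.2}
$$
For $t=0$ this holds for every $V$, by Hölder's inequality alone.

For an index set $J$, put $A_J=n^{-1}\sum_{i\in J}x_ix_i^\top$ and $H_J=A_J-\mathbb EA_J$. Under (V), diagonalizing the symmetric part of a matrix $G$ gives
$$
|\mathrm{Cov}(x_i^\top Gx_i,\,x_j^\top Gx_j)|\le\kappa\|G\|_*^2\min\{1,(\tau/|i-j|)^{a_0}\}.\tag{A.3}
$$
Summing over $i,j\in J$ shows that, for unit $u,v$,
$$
\mathbb E(u^\top H_Jv)^2\le C|J|\tau/n^2,\qquad\mathbb E\|H_Jv\|^2\le Cd|J|\tau/n^2.\tag{A.4}
$$

**Lemma A.1.** *Cut time into consecutive blocks of length $\ell$. Let $U_j$ be a centred function of blocks $j,j+1,j+2$. Let $G_j$ be a random linear map determined by the blocks up to $j-2$ and by auxiliary variables. If $U_j^\circ$ is a copy of $U_j$ independent of $G_j$, then*
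$$
\mathbb P\Big(\Big\|\sum_jG_j(U_j)\Big\|>t\Big)\le\frac4{t^2}\sum_j\mathbb E\|G_j(U_j^\circ)\|^2+\frac n\ell\, b(\ell).
$$

*Proof.* In increasing order of $j$, couple $U_j$ to a copy $U_j^*$ independent of the blocks up to $j-2$ and of all auxiliary variables already in use. Some coupling fails with probability at most $(n/\ell)b(\ell)$. Within each residue class of $j$ modulo 4, the vectors $G_j(U_j^*)$ are martingale differences. Apply Chebyshev's inequality. ∎

**Lemma A.2.** *Assume (V) and $d\le cN$. With probability at least $1-CN^{-\eta}$ we have $\lambda_{\min}(A)\ge0.9$. If $\mathbb EX_iX_i^\top=\Sigma$ for all $i$, then with the same probability*
$$
0.9\,v^\top\Sigma v\le Q_f(v)\le1.1\,v^\top\Sigma v\quad\text{for all }v\text{ and }f.\tag{A.5}
$$

*Proof.* Let $\varphi_k(t)=\min\{t^2,k\}$ with $k\in\{10\kappa,800\kappa\}$, and let $\epsilon=1/240$. For an index set $J$ define
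$$
D_J=\sup_{\|u\|=1}\Big|\frac1n\sum_{i\in J}\big\{\varphi_k(u^\top x_i)-\mathbb E\varphi_k(u^\top x_i)\big\}\Big| .
$$
We bound its mean using short blocks and its fluctuation using long ones. Note that $N\ge1/c$ is as large as we wish.

Take blocks of length $M\tau$, with $M$ an integer, and treat odd and even blocks separately. Replacing the blocks by independent copies changes the expected supremum by at most $kM^{-a_0}$. Split each sum according to position within the block. This gives $M\tau$ sums, each of at most $2n/(M\tau)$ independent terms.

The function $\varphi_k$ is $2\sqrt k$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of each sum by $8\sqrt k\,n^{-1}(\sum\mathbb E\|x_i\|^2)^{1/2}$. Hence
$$
\mathbb ED_J\le C(M^{-a_0}+\sqrt{M\delta}).
$$
Choose $M$ and then $c$ so that $\mathbb ED_J\le\epsilon/8$ for every $J$.

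Now take blocks of length $\lceil\sqrt{n\tau}\rceil$, and let $J'$ be the part of $J$ in the odd blocks. Let $D^*$ be the version of $D_{J'}$ computed from independent copies of these blocks. It differs from $D_{J'}$ with probability at most $CN^{(1-a_0)/2}$. Both are bounded by $k$, so $\mathbb ED^*\le\epsilon/4$. One block changes $D^*$ by at most $CN^{-1/2}$, so the Efron–Stein inequality gives $\mathrm{Var}\,D^*\le CN^{-1/2}$. The even blocks are treated in the same way. Therefore $\mathbb P(D_J>\epsilon)\le CN^{-\eta}$.

Suppose $D_J\le\epsilon$ for the full sample, for the six folds, and for both values of $k$. We have $t^2-t^4/(4k)\le\varphi_k(t)\le t^2$. With $k=10\kappa$ this gives $\lambda_{\min}(A)\ge1-1/40-\epsilon$.

For (A.5), normalize $v^\top\Sigma v=1$. The trimmed fraction is at most $1/(400\kappa)$, so the same $k$ gives $Q_f(v)\ge1-1/40-6\epsilon-1/40$. With $k=800\kappa$, the fold average of $\varphi_k$ is at most $1+6\epsilon$. Hence at most $n/(2400\kappa)$ terms exceed $k$, and all of them are trimmed. Thus $Q_f(v)\le1+6\epsilon$. ∎

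## Appendix B. Proof of Theorem 3.1(a)

By scaling, take $\sigma=1$. Put
$$
p_*=N^{-a/(a+1)},\qquad p=\max\{\delta^{1/\theta},p_*\},\qquad h=\delta p^{-\theta}=\min\{1,d/N^\chi\}.
$$
Since $\delta=hp^\theta$, for either range of $\gamma$ we have
$$
\rho\ \le\ \delta+h^{3/2}p^{\theta\gamma}\ \le\ 2\rho.\tag{B.1}
$$
Define $m$ by $1/m=1/q+1/r$, so that $a(1-2/m)>1$. Let
$$
\ell_0=\lceil\tau p^{-1/a}\rceil,\qquad T=\sqrt d\,p^{-1/m},\qquad\Lambda=\sqrt d\,\ell_0Tp^{1/2-1/q}.
$$
Direct substitution gives
$$
b(t)\le p(\ell_0/t)^a,\qquad \ell_0T^2p/n\le2hp^{2\theta\gamma},\qquad\Lambda/n\le2hp^{\theta\gamma}.\tag{B.2}
$$

### B.1 Truncation and a local estimate

Let $\xi_i=x_i\varepsilon_i-\mathbb Ex_i\varepsilon_i$. Then $Z=n^{-1}\sum_i\xi_i$ and $\|\xi_i\|_m\le C\sqrt d$. Let $\xi_i'$ be $\xi_i\mathbf 1\{\|\xi_i\|\le T\}$ minus its mean, and let $\xi_i''=\xi_i-\xi_i'$. Then
$$
\|\xi_i'\|_s\le CTp^{1/s}\quad(m\le s\le\infty),\qquad\mathbb E\|\xi_i''\|^2\le CT^2p.\tag{B.3}
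$$
Write $\xi_J,\xi'_J,\xi''_J$ for sums over an index set $J$. By (A.1),
$$
\mathbb E\|\xi_J\|^2+\mathbb E\|\xi_J'\|^2\le C|J|d\tau,\qquad\mathbb E\|\xi_J''\|^2\le C|J|\ell_0T^2p.\tag{B.4}
$$
For the last bound, use (B.3) at lags up to $\ell_0$. At larger lags, use $d\,b(t)^{1-2/m}\le T^2p(\ell_0/t)^{a(1-2/m)}$.

Cut time into consecutive *cells* $J_1,J_2,\dots$ of length $\ell_0$, the last possibly shorter. Put $\zeta_k=\xi'_{J_k}$.

**Lemma B.1.** *For all $i$ and $k$, $\ \|x_i^\top\zeta_k\|_2\le C(\sqrt{\ell_0d\tau}+d\tau+\Lambda)$.*

*Proof.* Treat the indices of $J_k$ on the two sides of $i$ separately, assigning $i$ itself to one side. Rank them $0,1,\dots$ by distance from $i$. Let $S_0$ contain the ranks below $\tau$, and let $S_j$ contain the ranks in $[2^{j-1}\tau,2^j\tau)$. Only values of $j$ with $2^j\tau\le2\ell_0$ occur.

Choose $s=\max\{m,(1/2-1/q)^{-1}\}$, so that $e_s=\max\{e_m,0\}$. By (A.2), (B.3) and (B.4),
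$$
\|x_i^\top\xi'_{S_j}\|_2\le C2^{j/2}\tau\sqrt d+C\sqrt d\,\tau Tp^{1/s}\,2^{j(1-ae_s)} .
$$
The first terms sum to at most $C\sqrt{\ell_0d\tau}$. For the second terms, note that $ae_m=1+a\theta(\gamma-1)$.

If $\gamma>1$, then $s=m$ and $ae_s>1$, so they sum to at most $Cd\tau$. If $\gamma<1$, then $ae_s<1$, so the largest $j$ dominates. The sum is then at most $C\sqrt d\,\ell_0Tp^{1/s+e_s}=C\Lambda$. ∎

Fix a large integer $M$, to be chosen in terms of $\alpha$. Constants $C_M$ may depend on it. Let $\ell$ be the least multiple of $\ell_0$ with $\ell\ge Mnp_*$. Since $np_*=\tau p_*^{-1/a}$, we have
$$
\ell\le3Mnp_*,\qquad (n/\ell)\,b(\ell)\le M^{-1-a}.\tag{B.5}
$$
Assume $N$ is large enough that $\ell\le n$. Group the cells into consecutive *blocks* $B_1,B_2,\dots$ of length $\ell$. We will show that
$$
\mathbb P(\mathcal K>t\rho)\le C_Mt^{-2}+C/M.\tag{B.6}
$$
Choosing $M$ and then $t$ large, and applying Lemma A.2 and Theorem 2.1, then proves (a).

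### B.2 The case $h=1$

Here $p_*\le p\le\delta$, so $\ell/n\le3M\delta$.

**Choice of $w$.** Let $\mathcal F_k$ be generated by the first $k$ cells and the first $k$ auxiliary variables. Berbee's lemma provides an $\mathcal F_k$-measurable copy $\zeta_k^*$ of $\zeta_k$ that is independent of $\mathcal F_{k-2}$ and has $\mathbb P(\zeta_k^*\ne\zeta_k)\le p$. Copies whose indices have the same parity are independent. Put
$$
w=n^{-1}\sum_k\zeta_k^* .
$$
Many of these couplings may fail, but the resulting errors largely cancel. By (B.3), $\mathbb E\|\zeta_k-\zeta_k^*\|^2\le C\ell_0^2T^2p$. For $k'\ge k+2$, independence and (A.1) give
$$
|\mathbb E\langle\zeta_k-\zeta_k^*,\zeta_{k'}-\zeta_{k'}^*\rangle|=|\mathbb E\langle\zeta_k-\zeta_k^*,\zeta_{k'}\rangle|\le C\ell_0^2T^2p\,(k'-k-1)^{-a(1-2/m)}.
$$
Sum within each parity, and add the bound for $\xi''$ from (B.4). By (B.2),
$$
\mathbb E\|Z-w\|^2\le C\ell_0T^2p/n\le C\rho^2.\tag{B.7}
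$$

**Distant pairs.** Write
$$
(A-I_d)w=n^{-1}\sum_{i,k}H_{\{i\}}\zeta_k^* .
$$
Suppose $i$ lies in cell $k(i)$ and block $j(i)$. Call cell $k$ *ahead* of $i$ if $k\ge k(i)+2$. Call it *behind* $i$ if it lies in a block of index at most $j(i)-2$. Otherwise call it *near* $i$.

The cells ahead contribute $n^{-1}\sum_kH_{J_1\cup\dots\cup J_{k-2}}\zeta_k^*$. Within each parity the terms are martingale differences, and in each term the two factors are independent. By (A.4) and (B.4), the sum has second moment at most $C\delta^2$.

The cells behind contribute $\sum_jH_{B_j}w_{j-2}$, where $w_{j-2}$ is the part of $w$ coming from blocks up to $j-2$. We have $\mathbb E\|w_{j-2}\|^2\le C\delta$. By Lemma A.1, (A.4) and (B.5), this sum has norm above $t\delta$ with probability at most $Ct^{-2}+1/M$.

**Choice of $y$.** Let $V_i$ be the sum of $\zeta_k^*$ over the cells near $i$, and put $y_i=x_i^\top V_i/n$. The near cells contribute
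$$
\frac1n\sum_ix_iy_i-\frac1{n^2}\sum_k\Big(\sum_{i:\ k\text{ near }i}\mathbb Ex_ix_i^\top\Big)\zeta_k^* .
$$
The first sum cancels in the definition of $\mathcal K$. Each cell is near at most $3\ell$ indices, so the second sum has second moment at most $C(\ell/n)^2\delta\le C_M\delta^2$.

It remains to bound $\mathbb Ey_i^2$. For the cells with $|k-k(i)|\le1$, use Lemma B.1 together with
$$
\|x_i^\top(\zeta_k-\zeta_k^*)\|_2\le\|x_i\|_q\,\|\zeta_k-\zeta_k^*\|_\infty\,p^{1/2-1/q}\le C\Lambda .
$$
Split the remaining near cells into the ranges $2^j<k(i)-k\le2^{j+1}$, $j\ge0$, with sums $V^{(j)}$. Only values of $j$ with $2^j\ell_0\le2\ell$ occur. The vector $V^{(j)}$ depends only on auxiliary variables and on observations at least $2^j\ell_0$ steps before $i$.

Fix a finite $s\ge m$ with $ae_s>1/2$, which is possible because $\theta<1$. Independent centred Euclidean vectors satisfy the Marcinkiewicz–Zygmund inequality $\|\sum_kU_k\|_s\le C_s(\sum_k\|U_k\|_s^2)^{1/2}$, with $C_s$ free of the dimension. Applying it to each parity gives
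$$
\|V^{(j)}\|_2\le C\sqrt{2^j\ell_0d\tau},\qquad\|V^{(j)}\|_s\le C2^{j/2}\ell_0Tp^{1/s}.
$$
By (A.2) and (B.2),
$$
\|x_i^\top V^{(j)}\|_2\le C\sqrt{2^j\ell_0d\tau}+C\Lambda\,2^{j(1/2-ae_s)} .
$$
Summing over $j$, we obtain
$$
\mathbb Ey_i^2\le Cn^{-2}(\ell d\tau+d^2\tau^2+\Lambda^2)\le C_M\rho^2 .
$$
Together with (B.7) and the bounds for distant pairs, this proves (B.6).

### B.3 The case $h<1$

Now $p=p_*$ and $h=dp^{1-2/q}\ge p$, and each block has at most $M$ cells. Take $w=Z$ and $y=0$. With $z_j=\xi_{B_j}/n$,
$$
\mathcal K\le\Big\|\sum_{j,j'}H_{B_j}z_{j'}\Big\| .
$$
Apply Lemma A.1 to the terms with $j'\le j-2$, and again to those with $j\le j'-2$. By (A.4), (B.4) and (B.5), each of these two sums has norm above $t\delta$ with probability at most $Ct^{-2}+1/M$.

What remains is $\sum_jH_{B_j^+}z_j$, where $B_j^+=B_{j-1}\cup B_j\cup B_{j+1}$. Let $\mathcal E_j=\{\mathrm{tr}A_{B_j^+}\le M^2h\}$. Since $\|\mathrm{tr}A_{B_j^+}\|_{q/2}\le CMdp$, Markov's inequality gives $\mathbb P(\mathcal E_j^c)\le CM^{-q/2}p$. There are at most $2/(Mp)$ blocks, so all the $\mathcal E_j$ hold with probability at least $1-C/M$. It therefore suffices to bound the sum of
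$$
\psi_j=\mathbf 1_{\mathcal E_j}H_{B_j^+}z_j .
$$

For every unit $u$,
$$
|u^\top\mathbb E\psi_j|\le\|H_{B_j^+}u\|_2\|z_j\|_2\le Cd\ell\tau/n^2 .
$$
Hence $\|\sum_j\mathbb E\psi_j\|\le C\delta$.

For the fluctuation, note that $\|\mathbb EA_{B_j^+}\|_{op}\le C_Mp\le C_Mh$. Also, $\|Sv\|^2\le(\mathrm{tr}S)\,v^\top Sv$ for positive semidefinite $S$. Splitting $\xi=\xi'+\xi''$ gives
$$
\|\psi_j\|^2\le\frac{C_M}{n^2}\Big\{h^2\|\xi''_{B_j}\|^2+\frac hn\sum_{i\in B_j^+}(x_i^\top\xi'_{B_j})^2+p^2\|\xi'_{B_j}\|^2\Big\}.
$$
By (B.2), (B.4) and Lemma B.1,
$$
\sum_j\mathbb E\|\psi_j\|^2\le C_M\big\{h^3p^{2\theta\gamma}+hp\delta+h\delta^2+p^2\delta\big\}\le C_M\rho^2 ,
$$
where the last step uses $p^2\le hp\le hp^\theta=\delta$. Finally, apply Lemma A.1 with $U_j=\psi_{j+1}-\mathbb E\psi_{j+1}$ and $G_j$ the identity. This proves (B.6). ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Products over distinct independent blocks

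Consider $2L$ independent blocks. Let $\mathcal H_j$ be the space of random vectors $\Psi=\sum_{|S|=j}\Psi_S$, where $\Psi_S$ is a square integrable function of the blocks in $S$ that integrates to zero in each of them. Distinct components are orthogonal, and $\mathcal H_0$ consists of constant vectors.

Let $E_g$ be a centred random matrix determined by block $g$. Define
$$
\mathcal A_E\Psi=\sum_{|S|=j}\sum_{g\notin S}E_g\Psi_S\in\mathcal H_{j+1},
$$
$$
s(E)^2=\max_g\sup_{\|z\|=1}\mathbb E\|E_gz\|^2,\qquad v(E)^2=\max_g\sup_{\|G\|_F=1}\mathbb E\langle G,E_g\rangle^2 .
$$
That $v$ controls crossing terms is the intrinsic freeness principle of Bandeira, Boedihardjo and van Handel (2023). Bandeira et al. (2026) develop that principle through creation operators, of which $\mathcal A_E$ is an analogue. The version we need uses only second moments.

**Lemma C.1.** *For $\Psi\in\mathcal H_j$,*
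$$
\|\mathcal A_E\Psi\|_2^2\le2L\big[s(E)^2+j\min\{s(E)^2,v(E)^2\}\big]\|\Psi\|_2^2 .
$$

*Proof.* The component of $\mathcal A_E\Psi$ on a set $S$ of size $j+1$ is $\sum_{g\in S}E_g\Psi_{S\setminus g}$. By independence, each summand has $L^2$ norm at most $s(E)\|\Psi_{S\setminus g}\|_2$.

For $g\ne g'$, condition on all blocks other than these two. Then $F=\Psi_{S\setminus g}$ is a function of block $g'$, and $F'=\Psi_{S\setminus g'}$ is a function of block $g$. Hence
$$
\mathbb E\langle E_gF,E_{g'}F'\rangle=\sum_{i,k,l}\mathbb E[(E_g)_{ik}F'_l]\ \mathbb E[(E_{g'})_{il}F_k].
$$
By duality, $\|\mathbb E[E_gF'_l]\|_F\le v(E)\|F'_l\|_2$, and likewise for the other factor. Cauchy–Schwarz bounds the display by $v(E)^2\|F\|_2\|F'\|_2$.

After removing the conditioning, each cross term is thus at most $\min\{s(E)^2,v(E)^2\}\|\Psi_{S\setminus g}\|_2\|\Psi_{S\setminus g'}\|_2$. Sum over $g,g'$ and $S$, noting that each set of size $j$ has at most $2L$ extensions. ∎

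Now take independent copies of the blocks in Step 2 of the estimator. Their length $\ell$ satisfies $\tau/\ell\le48L/N$. Put $E_g=I_d-\Sigma^{-1/2}\hat\Sigma^{(g)}\Sigma^{-1/2}$.

**Lemma C.2.** *If $c$ is small enough, then $L^{-1}\mathcal A_E$ has norm at most $1/5$ on $\mathcal H_j$ for every $j\le L$.*

*Proof.* By (A.3) and (A.4), both $s(E)^2$ and $v(E)^2$ are at most $Cd\tau/\ell$. Using this directly would lose a factor $L$. We therefore split $E_g$ into a part with small $s$ and a part with small $v$.

Fix $g$, and let $x$ be $x_i$ for an index $i$ drawn uniformly from the block. The operator $\mathcal TG=\mathbb E[(x^\top Gx)xx^\top]$ on $\mathbb R^{d\times d}$ is positive semidefinite. Let $(\lambda_k,G_k)$ be its orthonormal eigenpairs. With $x'$ an independent copy of $x$,
$$
\sum_k\lambda_k^2=\mathbb E(x^\top x')^4\le\kappa^2d^2 .
$$
Let $\Pi$ project onto the $G_k$ with $\lambda_k>\kappa d^{3/4}$. There are at most $d^{1/2}$ of these, and they are symmetric. For unit $u$,
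$$
\lambda_k|u^\top G_ku|=|\mathbb E(x^\top G_kx)(u^\top x)^2|\le\sqrt{\lambda_k\kappa},
$$
so each of them has $\|G_k\|_{op}^2\le d^{-3/4}$.

Put $E_g'=\Pi E_g$ and $E_g''=E_g-E_g'$. For a unit vector $z$ and the coordinate vectors $\mathbf e_l$,
$$
\mathbb E\|E_g'z\|^2=\sum_l\mathbb E\langle\Pi(\mathbf e_lz^\top),E_g\rangle^2\le v(E)^2\sum_{k:\ \lambda_k>\kappa d^{3/4}}\|G_kz\|^2\le Cd^{3/4}\tau/\ell .
$$
Thus $s(E')^2\le Cd^{3/4}\tau/\ell$, and consequently $s(E'')^2\le Cd\tau/\ell$.

Next suppose $\Pi G=0$ and $\|G\|_F\le1$. The sum of $\mathbb E(x_i^\top Gx_i)^2$ over the block is at most $\ell\kappa d^{3/4}$. In the variance of $\sum_ix_i^\top Gx_i$, lags up to $\tau d^{1/8}$ therefore contribute at most $C\ell\tau d^{7/8}$. By (A.3), longer lags contribute at most $C\ell\tau d^{1-(a_0-1)/8}$. Hence
$$
v(E'')^2\le Cd^{1-\omega}\tau/\ell,\qquad\omega=\min\{1,a_0-1\}/8 .
$$

Apply Lemma C.1 to $E'$ and to $E''$. The squared norm of $L^{-1}\mathcal A_E$ on $\mathcal H_j$ is at most
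$$
C(d+Ld^{1-\omega})/N\le C(c+LN^{-\omega}).
$$
Since $N\ge1/c$, this is at most $1/25$ for small $c$. ∎

**Lemma C.3.** *Suppose the blocks are independent, $P$ is fixed, and $P_0=\Sigma^{1/2}P\Sigma^{1/2}$ satisfies $\|I_d-P_0\|_{op}\le1/4$. Then $\Omega=\Sigma^{1/2}\tilde\Omega_f\Sigma^{1/2}$ satisfies*
$$
\mathbb E\{u^\top(\Omega-I_d)z\}^2\le C/N\quad\text{for all unit }u,z.
$$

*Proof.* Put $\Xi=I_d-P_0$ and $\bar U_k=\Sigma^{1/2}U_k\Sigma^{-1/2}$. The factors in $\bar U_k$ are $\Xi+P_0E_g$. Expanding the products gives
$$
\bar U_k-\Xi^k=\sum_{j=1}^k\ \sum_{m_0+\dots+m_j=k-j}\frac{(2L-j)!}{(2L)!}\sum_{g_1,\dots,g_j\text{ distinct}}\Xi^{m_0}P_0E_{g_1}\Xi^{m_1}\cdots P_0E_{g_j}\Xi^{m_j}.
$$
There are $\binom kj$ choices of the exponents, and the normalizing factor is at most $L^{-j}$. Applied to a fixed vector, the inner sum is a composition of $j$ maps $\mathcal A_E$ with deterministic matrices in between.

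Multiply by $u^\top$ on the left and by $P_0z$ on the right. By Lemma C.2, each of the first $j-1$ applications of $L^{-1}P_0\mathcal A_E$ has norm at most $1/4$. The last application uses the row vectors $u^\top\Xi^{m_0}P_0E_g$. By (A.4), their parameter $s$ is at most $C4^{-m_0}\sqrt{\tau/\ell}$. By Lemma C.1, this application, divided by $L$, has norm at most $C4^{-m_0}\sqrt{j/N}$. Therefore
$$
\|u^\top(\bar U_k-\Xi^k)P_0z\|_2\le\frac C{\sqrt N}\sum_{j=1}^k\binom kj\sqrt j\,4^{-k}\le\frac{C\sqrt k\,2^{-k}}{\sqrt N}.
$$
This is summable in $k$. Finally, $\sum_{k=0}^L\Xi^kP_0=I_d-\Xi^{L+1}$ and $\|\Xi^{L+1}\|_{op}\le N^{-2}$. ∎

### C.2 Completion of the proof

Fix $f$. Fold $f$, fold $f+2$ and the $2L$ blocks in fold $f+4$ are at mutual distance at least $\ell$. We may treat them as independent at a cost in probability of at most
$$
(2L+1)\,b(\ell)\le CL^{1+a_0}N^{-a_0}\le CN^{-\eta}.
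$$

Condition on fold $f+2$, and suppose (A.5) holds for it. Then $\Sigma$ is feasible in Step 1, and every feasible $S$ satisfies $\frac9{11}\Sigma\preceq S\preceq\frac{11}9\Sigma$. Hence $\|I_d-P_0\|_{op}\le2/9$. Also $A_{f+2}\succeq0.9I_d$, so $\Delta=\Sigma^{1/2}(\hat\beta_{f+2}-\beta)$ has norm at most $2\|Z_{f+2}\|$. By the definition of $\tilde\beta_f$,
$$
\Sigma^{1/2}(\tilde\beta_f-\beta)-Z_f=(\Omega-I_d)(Z_f-\Delta)+\Omega(I_d-A_f)\Delta .
$$

Multiply by $G$. Conditionally on fold $f$ as well, Lemma C.3 bounds the second moment of the first term by $C\|G\|_F^2\|Z_f-\Delta\|^2/N$.

For the second term, integrate first over fold $f$ using (A.4), and then over the blocks using Lemma C.3. Its second moment is at most
$$
\frac CN\|\Delta\|^2\,\mathbb E\|G\Omega\|_F^2\le\frac CN\|\Delta\|^2\|G\|_F^2\Big(1+\frac dN\Big).
$$

Two applications of the conditional Chebyshev inequality, with Lemma A.2, prove the bound for fold $f$. Since $Z=\frac16\sum_fZ_f$, a union bound over the six folds proves it for $R(\tilde\beta)$. ∎

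## Appendix D. Proofs of the Lower Bounds

We use two standard facts.

**(F1)** For a $k\times d$ standard Gaussian matrix with $k\ge d$, each of the singular value bounds $s_{\min}\ge\sqrt k-\sqrt d-4$ and $s_{\max}\le\sqrt k+\sqrt d+4$ fails with probability at most $e^{-8}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** Suppose the coordinates of $V$ are polynomials of degree at most two in independent Gaussians, or in independent signs. Hypercontractivity gives $\|V\|_4\le3\|V\|_2$. By the Paley–Zygmund inequality, $\mathbb P(\|V\|^2\ge\frac12\mathbb E\|V\|^2)\ge1/324$.

### D.1 Proof of Proposition 4.1

Give $\beta$ the prior $\mathcal N(0,I_d)$. Its posterior is Gaussian with covariance $(NA+I_d)^{-1}$. Here
$$
R(\check\beta)=\check\beta-\hat\Gamma+(A-I_d)\beta .
$$
Given the data, $GR(\check\beta)$ is therefore Gaussian, with second moment at least
$$
\frac{\|G(A-I_d)\|_F^2}{N\|A\|_{op}+1}.
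$$
The numerator has mean $\|G\|_F^2(d+1)/N$. By (F1) and (F2), with probability at least $1/324-e^{-8}>0$ it is at least half its mean and $\|A\|_{op}\le36$. Apply (F2) conditionally on the data. This proves the bound on average over the prior, and hence for the supremum over $\beta$. ∎

### D.2 Proof of Theorem 3.1(b) and (c)

Take $\sigma=1$. After rescaling the response, the model of Proposition 4.1 satisfies (M). With $G=I_d$ it gives the lower bound $c\delta$. By (B.1), it remains to obtain $ch^{3/2}p^{\theta\gamma}$, with $p$ and $h$ as in Appendix B. Since $1-2/q>\theta$ and $\chi>1/2$, we have
$$
p\le p^{1-2/q}\le\sqrt\delta.\tag{D.1}
$$

**The law.** Cut time into independent groups of length $\ell=\lfloor\tau(2p)^{-1/a}\rfloor$, the last possibly shorter. Each group is an *episode* with probability $p$. Throughout an episode,
$$
X_i=p^{-1/q}U,\qquad Y_i=p^{-1/r}\epsilon,
$$
where $U\in\{-1,1\}^d$ and $\epsilon\in\{-1,1\}$ are uniform, independent, and drawn once for the group. In all other groups the $X_i$ are independent $\mathcal N(0,I_d)$ and $Y_i=0$.

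Then $\beta=0$ and $\Sigma=\nu I_d$, with $1\le\nu\le1+p^{1-2/q}$. We have $\|Y_i\|_r=1$, and $\|u^\top x_i\|_q\le K_0(q)$ by Khintchine's inequality.

For $t\ge\ell$, $b(t)=0$. For $t<\ell$, at most one group meets both sides of the gap. The joint law of its two pieces and the product of their marginals both dominate $(1-p)^2$ times the law without an episode. Thus $b(t)\le2p\le(\tau/t)^a$, and (M) holds.

A complete episode adds $h'uu^\top$ to $A$ and $\epsilon zu$ to $Z$, where $u$ is a unit vector and
$$
h'=\frac{\ell d\,p^{-2/q}}{\nu n}\in\Big[\frac{\delta p^{-\theta}}8,\ \delta p^{-\theta}\Big],\qquad z^2=\frac\ell n\,h'p^{-2/r}.
$$
The number of complete episodes is binomial with mean
$$
\mu\ge\frac{np}{2\ell}\ge\frac12\Big(\frac p{p_*}\Big)^{1+1/a}\ge\frac12.\tag{D.2}
$$

**Part (b).** By the Paley–Zygmund inequality, there are at least $\mu/2$ complete episodes with probability at least $1/12$. By Markov's inequality, at most $100np$ observations lie in episodes with probability at least $0.99$. On the latter event, (F1) and (D.1) show that the other observations contribute at least $(1-C_0\sqrt\delta)I_d$ to $A$, except with probability $e^{-8}$. All three properties hold with probability at least $1/20$.

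If $h<16C_0\sqrt\delta$, then $\gamma>1/2$ gives $h^{3/2}p^{\theta\gamma}\le h\sqrt\delta\le16C_0\delta$, and the Gaussian example suffices.

Otherwise $C_0\sqrt\delta\le h'/2$. On the event above, every complete episode then has $u^\top A^{-1}u\le(1+h'/2)^{-1}$, and so
$$
\|(A^{-1}-I_d)u\|\ge h'/3 .
$$
Condition on the covariates and on the positions of the episodes. The signs $\epsilon$ remain independent, so the conditional second moment of $R(\hat\beta)=(A^{-1}-I_d)Z$ is at least
$$
\frac\mu2\cdot\frac{h'^2}9\cdot z^2\ \ge\ c\,h^3p^{1-2/r}=c\,h^3p^{2\theta\gamma}.
$$
Now (F2) proves (b).

**Part (c).** Use the same construction with $p=(\delta/16)^{1/\theta}$. Then $(p/p_*)^\theta=d/(16N^\chi)\to\infty$. By (D.2), a complete episode occurs with probability tending to one. Such an episode has $h'\ge2$, which forces $\|A\|_{op}\ge2$ and hence $\mathcal D\ge1$. ∎
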